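\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\ex{{\rm E\,}}
\def\pr{{\rm P}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\fr#1{\langle #1\rangle}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}

\begin{document}

\title{Fractional Parts and Carries:\\
Regular Ancillary Statistics in Deconvolution\\
Problems with Light Tailed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We classify the regular ancillary functions of one observation in the univariate deconvolution model with a known, light tailed error density. Regular means that the level sets are unions of intervals whose number of endpoints grows at most linearly, uniformly in the level. If the error tails are lighter than every normal tail, for instance if the error is bounded, then there are only two possibilities. Either the statistic is periodic, as in uniform deconvolution, or it records the carry in the addition of two fractional parts. For these errors a continuously distributed regular ancillary exists if and only if the error is uniform modulo some number. If we only assume that the moment generating function is finite everywhere, then every nontrivial regular ancillary event is the set where a Herglotz quotient of exponential polynomials is negative. Both restrictions in the classification are needed. It fails for densities arbitrarily close to the normal, and without regularity it fails for a bounded error.
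\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent copies of $X=Y+Z$, with $Y$ and $Z$ independent real random variables. The distribution function $F$ of $Y$ is unknown. The error $Z$ has a known density $k$, with characteristic function $\phi$. A statistic $T(X)$ is called {\em ancillary} if its distribution is the same for all $F$. Since $F$ may be a point mass, this means that the distribution of $T(y+Z)$ does not depend on $y$. In particular a set $A$ is an ancillary event, or a similar region of size $p$, if
\begin{equation}\label{anc}
\int_A k(x-y)\,dx=p\quad\mbox{for all }y\in\R.
\end{equation}
If $T$ is ancillary then $T(X_1),\ldots,T(X_n)$ is a sample from a known distribution, whatever the signal may be. We ask which errors admit such statistics, and what the statistics look like.

\bigskip

The classical example is {\em uniform deconvolution}. If $Z$ is uniform on $[0,1)$ then so is the fractional part of $X$. This example is familiar from the theory of conditional inference, for which we refer to Basu (1959, 1964) and Lehmann and Scholz (1992). It also accounts for much of what is special about uniform deconvolution. Conditioning on the fractional part turns the model into an interval censoring model, see Groeneboom and Jongbloed (2025). Van Es (2011) derives two kernel estimators of the density of $Y$ from two inversion formulas. With kernel $w$ and bandwidth $h$ their difference equals
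$$
f^-_{nh}(x)-f^+_{nh}(x)=\frac{1}{nh^2}\sum_{i=1}^n\sum_{j=-\infty}^\infty w'\Big(\frac{x-j-X_i}{h}\Big).
$$
It depends only on the fractional parts, so it is pure noise with a known distribution. Subtracting an estimated multiple of it reduces the factor $F(x)$ in the asymptotic variance of $f^-_{nh}(x)$ to $F(x)(1-F(x))$. One would like to know how far this structure extends beyond the uniform error.

\bigskip

The linear version of the question is settled by {\em Fourier analysis}. By Wiener's theorem a nonconstant bounded statistic with constant expectation exists if and only if $\phi$ has a real zero, see Ghosh and Singh (1966). Ancillarity asks for much more. Equation (\ref{anc}) has to be solved by a function with only two values, and superposition of solutions is no longer available. We know of no description of the solutions, even for bounded errors.

\bigskip

The closest results concern {\em tilings and crystalline measures}. Leptin and M\"uller (1991) and Kolountzakis and Lagarias (1996) show that if the translates of a compactly supported function along a set of bounded density add up to a constant, then the set is a finite union of arithmetic progressions. Kurasov and Sarnak (2020) construct sums of unit point masses that have a discrete spectrum and no such structure. Olevskii and Ulanovskii (2020) prove that a Fourier quasicrystal with unit masses is the zero set of an exponential polynomial, and Gon\c{c}alves (2023) relates crystalline measures to almost periodic Hermite--Biehler functions. In our problem the relevant measure is the derivative of the indicator of $A$. Its masses have alternating signs, and we have no information on the spectra of its positive and negative parts separately.

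\bigskip

We solve the problem for regular statistics, which include the piecewise monotone functions with $O(R)$ pieces in $[-R,R]$, and for errors with $\ex e^{cZ^2}<\infty$ for all $c$. The natural guess is that every such ancillary is periodic. Theorem \ref{main} shows that this is true with exactly one family of exceptions, the carries defined in (\ref{carry}) below. They all have probability one half. Theorem \ref{exist} determines which of these errors have a regular ancillary event of a given probability. The tail condition is sharp. By Theorem \ref{normal} there are densities within a factor $1\pm\varepsilon$ of the normal density for which $\tan(\omega X)+\tan(\sqrt2\,\omega X)$ is ancillary.

The proof has three stages. A Pad\'e approximation argument shows that a regular ancillary event is cut out by a trigonometric polynomial on a torus. This stage needs only a finite moment generating function, see Theorem \ref{structure}. Next we show that a curved piece of boundary on the torus would require more zeros of $\phi$ than the tails allow. What remains is an arrangement of hyperplanes, which we identify by the Sylvester--Gallai theorem and Euler's formula.

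\section{Ancillary statistics}

\subsection{Fractional parts and carries}

Sets and functions that agree almost everywhere will be identified. Integrating (\ref{anc}) over $y$ shows that an ancillary event with $p=0$ is a null set. We call an ancillary event nontrivial if $0<p<1$. Write $\fr{x}=x-\lfloor x\rfloor$ for the fractional part of $x$.

Let $u$ be a bounded function with period $L$ and Fourier coefficients $\hat u(m)$. The continuous function $y\mapsto\ex u(y+Z)$ has Fourier coefficients $\hat u(m)\phi(2\pi m/L)$. So a periodic event with indicator $u$ is ancillary if and only if
\begin{equation}\label{periodic}
\hat u(m)\,\phi(2\pi m/L)=0\quad\mbox{for all integers }m\neq0 .
\end{equation}
We say that $Z$ is {\em uniform modulo} $a$ if $\fr{Z/a}$ is uniform on $[0,1)$, that is, if $\phi(2\pi m/a)=0$ for all integers $m\neq0$. This is the dither condition of Schuchman (1964). It holds if and only if $\fr{X/a}$ is ancillary.

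There is a second way to build an ancillary from fractional parts. By a {\em carry} we mean a set
\begin{equation}\label{carry}
C=\{x:\ \fr{\alpha x+a_1}+\fr{\beta x+a_2}\geq1\},
\end{equation}
where $\alpha$ and $\beta$ are nonzero and $\alpha/\beta$ is irrational.

\begin{lem}\label{carrylem}
A carry is not periodic, and its complement is a carry. The carry (\ref{carry}) is ancillary if and only if $Z$ is uniform modulo each of $1/|\alpha|$, $1/|\beta|$ and $1/|\alpha+\beta|$. Its probability is then $1/2$.
\end{lem}

\noindent{\bf Proof}

Changing the signs of $\alpha,\beta,a_1,a_2$ gives the complement. We have
\begin{equation}\label{saw}
I_C(x)=\fr{\alpha x+a_1}+\fr{\beta x+a_2}-\fr{(\alpha+\beta)x+a_1+a_2}.
\end{equation}
Each term has mean $1/2$ over its period. The other frequencies that occur in the three terms are all nonzero multiples of $2\pi\alpha$, $2\pi\beta$ and $2\pi(\alpha+\beta)$ respectively. These three sets are disjoint, so no cancellation takes place. Hence $I_C$ has incommensurable frequencies, and $\ex I_C(y+Z)$ is constant if and only if $\phi$ vanishes on all three sets.
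\hfill$\Box$

\bigskip

For instance, if $U_1,U_2,U_3$ are independent and uniform on $[0,1)$, and
$$
Z=U_1+\frac{U_2}{\sqrt2}+\frac{U_3}{1+\sqrt2},
$$
then the event $\fr{X}+\fr{\sqrt2X}\geq1$ has probability $1/2$ under every $F$.

\subsection{Errors with tails lighter than normal}

We call a set $A$ {\em regular}, with constant $D$, if it is a union of intervals with at most $D(1+R)$ endpoints in $[-R,R]$, for every $R\geq0$. An endpoint will always be a point where the indicator actually jumps. A real function $T$ is regular if the sets $\{T>t\}$ are regular with a common constant.

Let
$$
\Lambda=\{\lambda>0:\ \phi(\lambda)=0\}\quad\mbox{and}\quad N(R)=\#\{\lambda\in\Lambda:\ \lambda\leq R\}.
$$
The error enters through one of two conditions. The first implies the second.

\medskip

\noindent{\bf Condition $N_1$}

{\em We have $N(R)=o(R^2)$ as $R\to\infty$.}

\medskip

\noindent{\bf Condition $N_2$}

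{\em We have $\sum_{\lambda\in\Lambda}e^{-\lambda\eta}<\infty$ for every $\eta>0$.}

\begin{lem}\label{tails}
If $\ex e^{cZ^2}<\infty$ for all $c>0$ then Condition $N_1$ holds. If $\ex e^{c|Z|}<\infty$ for all $c>0$ then Condition $N_2$ holds.
\end{lem}

\noindent{\bf Proof}

In both cases $\phi$ is entire and $\phi(0)=1$. In the first case $|\phi(t)|\leq e^{|t|^2/(4c)}\ex e^{cZ^2}$ for complex $t$. Jensen's formula on the circle of radius $eR$ gives $N(R)\leq e^2R^2/(4c)+\log\ex e^{cZ^2}$, and $c$ is arbitrary. In the second case $\phi$ is bounded on each strip $|\im t|<c$. The map $t\mapsto\tanh(\pi t/(4c))$ sends this strip onto the unit disc, so the Blaschke condition gives $\sum_\lambda e^{-\pi\lambda/(2c)}<\infty$.
\hfill$\Box$

\bigskip

Both conditions are preserved if we add an independent error whose characteristic function has no real zeros, such as a normal or a Laplace error. We can now state the classification.

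\begin{thm}\label{main}
Assume Condition $N_1$. Then every regular ancillary statistic is either periodic or of the form $c_1+c_2I_C$, with $C$ a carry. In particular every regular ancillary event with a probability different from $1/2$ is periodic.
\end{thm}

Together with (\ref{periodic}) and Lemma \ref{carrylem} this describes all regular ancillaries of an error that satisfies Condition $N_1$.

A periodic ancillary is a function of a fractional part, but that fractional part need not itself be ancillary. For example, if $Z$ has an independent summand equal to 0 or 1 with equal probabilities, then the parity of $\lfloor X\rfloor$ is ancillary. More generally, for $a>0$ and $J\subset\{0,\ldots,q-1\}$, consider the {\em digit event}
\begin{equation}\label{digit}
\{x:\ \lfloor x/a\rfloor\in J+q\Z\}.
\end{equation}
By (\ref{periodic}) it is ancillary, with probability $\#J/q$, if and only if
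\begin{equation}\label{digitcond}
\phi\Big(\frac{2\pi m}{qa}\Big)\sum_{j\in J}e^{-2\pi ijm/q}=0\quad\mbox{for all integers }m\notin q\Z .
\end{equation}
The next theorem shows that these simple examples decide the question of existence.

\begin{thm}\label{exist}
Assume Condition $N_1$ and let $0<p<1$.
\begin{itemize}
\item[(i)] If $p$ is irrational, then a regular ancillary event of probability $p$ exists if and only if $Z$ is uniform modulo some $a>0$.
\item[(ii)] If $p$ is rational, then such an event exists if and only if (\ref{digitcond}) holds for some $a$, $q$ and $J$ with $\#J=pq$.
\end{itemize}
In particular a regular ancillary statistic with a continuous distribution exists if and only if $Z$ is uniform modulo some $a>0$.
\end{thm}

\begin{rem}
Infinitely many zeros of $\phi$ are not enough. Under Condition $N_1$ the theorem requires an infinite arithmetic progression of zeros. For the density $\frac34(1-z^2)$ on $[-1,1]$ the zeros are the nonzero solutions of $\cos t=t^{-1}\sin t$. Along a progression of zeros $\cos t$ would tend to zero, and would therefore vanish identically, which is impossible. So this error has no nonconstant regular ancillary.
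\end{rem}

\subsection{Errors with a finite moment generating function}

An {\em exponential polynomial} is a finite sum $\sum_s a_se^{isz}$ with real frequencies $s$. By a {\em Herglotz quotient} we mean a quotient $G$ of two exponential polynomials that is analytic with $\im G>0$ in the upper half plane, and real on the real line apart from its poles. Examples are $\tan(\omega z+b)$, with $\omega>0$ and $b$ real, and positive linear combinations of such functions.

\begin{thm}\label{structure}
Assume Condition $N_2$. Then every nontrivial regular ancillary event is of the form $\{x:G(x)<0\}$ for a Herglotz quotient $G$. Conversely, for every Herglotz quotient $G$ this set is regular, and it is ancillary for some error density that satisfies Condition $N_2$.
\end{thm}

\begin{rem}
For events, the proofs of Theorem \ref{main} and of the first part of Theorem \ref{structure} use the error only through the fact that the Fourier transform of $I_A$ is supported by $\{0\}\cup\Lambda\cup(-\Lambda)$. So they also prove a statement in harmonic analysis. A regular set whose indicator has a spectrum with $o(R^2)$ points in $[-R,R]$ is periodic or a carry.
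\end{rem}

\begin{rem}
The step function $\lfloor s+t\rfloor-\lfloor s\rfloor-\lfloor t\rfloor$ behind (\ref{saw}) is well known from the integrality of binomial coefficients. Bober (2009) classifies the signed sums of functions $\lfloor jx\rfloor$, with positive integers $j$, that take only the values 0 and 1. Those functions are periodic, and his classification is not used here.
\end{rem}

\section{Two examples}

The first example shows that ``for all $c$'' in the first part of Lemma \ref{tails} cannot be replaced by ``for some $c$'' if Theorem \ref{main} is to hold. Its error has $N(R)=O(R^2)$, by the proof of that lemma. So Condition $N_1$ is sharp as well. Let $\varphi$ denote the standard normal density.

\begin{thm}\label{normal}
For every $\varepsilon>0$ there are a number $\omega>0$ and an error density $k$, with $(1-\varepsilon)\varphi\leq k\leq(1+\varepsilon)\varphi$, such that
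$$
T(X)=\tan(\omega X)+\tan(\sqrt2\,\omega X)
$$
has the centered Cauchy distribution with scale 2 under every $F$.
\end{thm}

This statistic increases between its poles, so it is regular. It is neither periodic nor two valued. The normal error itself has no nonconstant ancillary, since its characteristic function has no zeros. The example also indicates where the carries come from. The identity $\tan s+\tan t=\sin(s+t)/(\cos s\cos t)$ shows that the single level set $\{T>0\}$ is a carry.

\bigskip

The second example shows that regularity cannot be omitted.

\begin{thm}\label{wild}
There is a bounded error with a density that has, for every $0<p<1$, a measurable ancillary event of probability $p$ which is not periodic.
\end{thm}

For $p\neq1/2$ such an event is not a carry either. We do not attempt to classify irregular events.

\section{Proofs}

We write $z=x+i\eta$. The letter $K$ denotes finite constants that may change from line to line. We start with Theorem \ref{structure}, since the classification depends on it.

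\subsection{Proof of Theorem \ref{structure}}

Let $A$ be an ancillary event with probability $0<p<1$ that is regular with constant $D$. Put $u=I_A$, and let $U$ be its Poisson integral,
$$
U(x+i\eta)=(u*\kappa_\eta)(x),\qquad \kappa_\eta(x)=\frac{\eta}{\pi(x^2+\eta^2)}.
$$
Then $0<U<1$, and hence $|\nabla U|\leq K/\eta$.

\begin{lem}\label{series}
There are numbers $c_\lambda$ with $|c_\lambda|\leq1$ such that
\begin{equation}\label{Useries}
U(z)=p+2\re\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda z},\qquad\eta>0 .
\end{equation}
Moreover,
\begin{equation}\label{energy}
\sum_{\lambda\in\Lambda}\lambda^2|c_\lambda|^2e^{-\lambda\eta}\leq K/\eta,\qquad\eta>0 .
\end{equation}
\end{lem}

\noindent{\bf Proof}

If the convolution of a bounded function with an integrable function vanishes, then the distributional Fourier transform of the first is supported by the zeros of the Fourier transform of the second, see Theorem 9.3 in Rudin (1991). By (\ref{anc}) the transform of $v=u-p$ is therefore supported by the locally finite set $\pm\Lambda$. Near a point $\lambda$ of this set it is a finite combination of derivatives of a point mass. Convolving $v$ with a Schwartz function that isolates $\lambda$ gives a polynomial times $e^{i\lambda x}$. This function is bounded, so the polynomial is a constant $c_\lambda$. Since $v$ is real we have $c_{-\lambda}=\bar c_\lambda$.

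Let $\chi$ be a Schwartz probability density with a compactly supported Fourier transform, and put $\chi_h(x)=\chi(x/h)/h$. For large $h$ the convolution of $v$ with $e^{i\lambda x}\chi_h(x)$ equals $c_\lambda e^{i\lambda x}$, so $|c_\lambda|\leq1$. For all $h$ we have
$$
(v*\chi_h*\kappa_\eta)(x)=\sum_{\lambda\in\pm\Lambda}c_\lambda\,\hat\chi(h\lambda)\,e^{-|\lambda|\eta}e^{i\lambda x}.
$$
Letting $h\to0$ and using Condition $N_2$ we get (\ref{Useries}).

Next, $U_x(x+i\eta)=\sum_\xi\pm\kappa_\eta(x-\xi)$, where $\xi$ runs through the endpoints of $A$. The endpoints with $|\xi|\leq2R$ contribute at most $D(1+2R)$ to $\int_{-R}^R|U_x|\,dx$. The others contribute at most $KR\eta\sum_{|\xi|>2R}\xi^{-2}$, which is bounded as $R\to\infty$. So the mean of $|U_x|$ along a horizontal line is at most $D$, and the mean of $U_x^2$ is at most $K/\eta$. By (\ref{Useries}) the latter mean equals $2\sum\lambda^2|c_\lambda|^2e^{-2\lambda\eta}$. Replacing $\eta$ by $\eta/2$ gives (\ref{energy}).
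\hfill$\Box$

\bigskip

Following the classical exponential representation of Herglotz functions, define
\begin{equation}\label{Gdef}
G(z)=\exp\Big(i\pi p+2\pi i\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda z}\Big),\qquad\eta>0 .
\end{equation}
Then $\arg G=\pi U$, so $\im G>0$.

Let $\xi$ be real and put $\epsilon=u(\xi-)-u(\xi+)$. The function $\pi U(z)-\epsilon\arg(z-\xi)$ is the Poisson integral of a function that equals the constant $\pi u(\xi+)$ near $\xi$. By the reflection principle $G(z)(z-\xi)^{-\epsilon}$ extends analytically across $\xi$. On the real axis near $\xi$ it is real and nonzero, with sign $(-1)^{u(\xi+)}$. So the rule $G(\bar z)=\overline{G(z)}$ extends $G$ to a meromorphic function on the plane. Its zeros and poles are simple and lie at the endpoints of $A$, and $A=\{x:G(x)<0\}$.

The function $G$ is bounded for $|\eta|\geq1$, and $|G'/G|=\pi|\nabla U|\leq K/\eta$ for $\eta>0$. Hence
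\begin{equation}\label{Gbound}
\log|G(z)|\leq K+K\log^+(1/|\eta|),\qquad\eta\neq0 .
\end{equation}
The next lemma completes the first part of the theorem. It uses the auxiliary function method that is familiar from transcendence theory.

\begin{lem}\label{pade}
The function $G$ is a quotient of two exponential polynomials.
\end{lem}

\noindent{\bf Proof}

Let $\Sigma$ be the set of all finite sums of elements of $\Lambda$, with repetitions allowed and including zero. For every $\eta>0$,
\begin{equation}\label{semigroup}
\sum_{s\in\Sigma}e^{-s\eta}\leq\prod_{\lambda\in\Lambda}(1-e^{-\lambda\eta})^{-1}<\infty .
\end{equation}
Expanding the exponential in (\ref{Gdef}) gives an absolutely convergent series $G(z)=\sum_{s\in\Sigma}g_se^{isz}$ for $\eta>0$.

Put $M(R)=\#(\Sigma\cap[0,R])$ and $\tau=4D$. There is an $R\geq0$ with $M(R+\tau)<2M(R)$. Otherwise $M(j\tau)\geq2^j$ for all $j$, which contradicts (\ref{semigroup}) for small $\eta$. The pairs $P,Q$ of exponential polynomials with frequencies in $\Sigma\cap[0,R]$ form a space of dimension $2M(R)$. So there is a pair, not both zero, for which the first $M(R+\tau)$ coefficients of
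$$
W=QG-P
$$
vanish. Then $|W(z)|\leq Ke^{-(R+\tau)\eta}$ for $\eta\geq1$. Together with (\ref{Gbound}) this gives
$$
\log|W(z)|\leq K+K\log^+\frac1{|\eta|}+
\begin{cases}
-(R+\tau)\eta, & \eta>0,\\
R|\eta|, & \eta<0 .
\end{cases}
$$
Consequently, for $r\geq1$,
$$
\frac1{2\pi}\int_0^{2\pi}\log|W(re^{it})|\,dt\leq K-\frac{\tau r}{\pi}.
$$
On the other hand, $W$ has at most $D(1+s)$ poles in the disc of radius $s$. If $W$ is not identically zero, then by Jensen's formula the left hand side is at least $-Dr-D\log r-K$. Since $\tau>\pi D$, this is impossible for large $r$. So $QG=P$. Here $Q$ is not zero, since otherwise $P$ would be zero too.
\hfill$\Box$

\bigskip

For the converse let $G=P/Q$ be any Herglotz quotient. The set $A=\{G<0\}$ is regular, because a nonzero exponential polynomial has $O(R)$ zeros in the disc of radius $R$. Taking out the terms of lowest frequency we can write
$$
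G(z)=ce^{i\sigma z}\,\frac{1+P_1(z)}{1+Q_1(z)},
$$
where $P_1$ and $Q_1$ have positive frequencies. They tend to zero as $\eta\to\infty$, uniformly in $x$, so $\im G>0$ forces $\sigma=0$. Let $\Sigma_0$ be the set of nonempty finite sums of frequencies of $P_1$ and $Q_1$. Its counting function grows at most polynomially. For large $\eta$ we have an absolutely convergent expansion
\begin{equation}\label{logG}
\log G(z)=\log c+\sum_{s\in\Sigma_0}d_se^{isz}.
\end{equation}
The bounded harmonic function $\pi^{-1}\arg G$ is the Poisson integral of $I_A$. If $\phi$ vanishes on $\Sigma_0$, then by (\ref{logG}) the Poisson integral of $y\mapsto\pr(y+Z\in A)$ is constant for large $\eta$. It is then constant everywhere, and $A$ is ancillary.

It remains to find a density with $\Lambda=\Sigma_0$. Put
$$
\psi(t)=e^{-t^2}\prod_{s\in\Sigma_0}\frac{\tanh(s-t)\tanh(s+t)}{\tanh^2s}.
$$
This function is analytic for $|\im t|<\pi/2$, and its real zeros are the points of $\pm\Sigma_0$. For $|\im t|\leq\pi/4$ we have $|\tanh(s\pm t)|\leq1$, so $|\psi(t)|\leq Ke^{-(\re t)^2}$. Hence $\psi$ is the Fourier transform of a real function $g$ with integral one and $|g(x)|\leq Ke^{-\pi|x|/4}$. Let $\rho(x)=e^{-|x|/b}/(2b)$. For large $b$,
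$$
|(\rho*g)(x)-\rho(x)|\leq\rho(x)\int|g(v)|\,(e^{|v|/b}-1)\,dv<\rho(x).
$$
So $k=\rho*g$ is a probability density. Its characteristic function $\psi(t)/(1+b^2t^2)$ has the required zeros.
\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

We first treat a nontrivial regular ancillary event $A$. Let $G=P/Q$ be the function (\ref{Gdef}).

\bigskip

\noindent{\em Passing to a torus.}
Choose $\omega\in\R^d$, with rationally independent coordinates, such that all frequencies of $P$ and $Q$ have the form $2\pi m\cdot\omega$ with $m\in\Z^d$. If $d=1$ then $A$ is periodic, so let $d\geq2$. We have $P(z)=\cP(z\omega)$ and $Q(z)=\cQ(z\omega)$, where $\cP$ and $\cQ$ are $\Z^d$-periodic trigonometric polynomials in $d$ variables. Comparing (\ref{Gdef}) with (\ref{logG}) we see that every $\lambda$ with $c_\lambda\neq0$ equals $2\pi m_\lambda\cdot\omega$ for some $m_\lambda\in\Z^d$.

For $\theta\in\R^d$ put
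$$
G_\theta(z)=\frac{\cP(\theta+z\omega)}{\cQ(\theta+z\omega)}.
$$
Neither the numerator nor the denominator vanishes identically in $z$, because distinct $m$ give distinct frequencies. For $\theta=x\omega$ we have $G_\theta(z)=G(x+z)$, and the line $\R\omega$ is dense modulo $\Z^d$. By continuity $\cP\overline{\cQ}$ is therefore real on $\R^d$, and for all $\theta\in\R^d$ and $\eta>0$ we have
\begin{equation}\label{Gtheta}
G_\theta(z)=\exp\Big(i\pi p+2\pi i\sum_\lambda c_\lambda e^{2\pi im_\lambda\cdot\theta}e^{i\lambda z}\Big),\qquad\im G_\theta(z)\geq0 .
\end{equation}
In particular $G_\theta$ is real on the real axis, and all its zeros and poles are real.

Suppose that a nonzero $\Z^d$-periodic trigonometric polynomial vanishes on a hyperplane in $\R^d$. That hyperplane is not dense modulo $\Z^d$. So it has the form $m\cdot\theta=b$, with $m$ a primitive integer vector. A unimodular change of coordinates shows that the polynomial is divisible by $e^{2\pi i(m\cdot\theta-b)}-1$. Since Laurent polynomials have unique factorization, only finitely many such factors can be removed. We can therefore write
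$$
\cP=\cP_0\prod_j\sigma_j^{p_j},\qquad\cQ=\cQ_0\prod_j\sigma_j^{q_j},\qquad\sigma_j(\theta)=\sin\pi(m_j\cdot\theta-b_j).
$$
Here the products are finite, the exponents are nonnegative integers, and different $\sigma_j$ have no hyperplane of zeros in common. The functions $\cP_0$ and $\cQ_0$ are entire and $2\Z^d$-periodic, and their product vanishes identically on no hyperplane. The quotient $\cP_0/\cQ_0$ is real on $\Omega=\{\theta\in\R^d:\cP(\theta)\cQ(\theta)\neq0\}$.

\begin{lem}\label{flat}
Under Condition $N_1$ the function $\cP_0/\cQ_0$ has constant sign on $\Omega$.
\end{lem}

\noindent{\bf Proof}

Suppose that it takes both signs. We first locate a curved piece of boundary. Since $\R\omega$ is dense modulo $2\Z^d$, there are real $x_1,x_2$ and a ball $B\subset\R^d$ such that $\cP_0/\cQ_0$ has opposite signs at the points $\theta+x_1\omega$ and $\theta+x_2\omega$ of $\Omega$, for all $\theta\in B$. After shrinking $B$ we can choose a complex disc that contains $x_1$ and $x_2$, and on whose boundary $z\mapsto(\cP\cQ)(\theta+z\omega)$ has no zeros for $\theta\in B$. The number of zeros in the disc, counted with multiplicity, is constant.

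Pick $\theta_0\in B$ at which the number of distinct zeros is largest, and surround these zeros by small disjoint discs. By Rouch\'e's theorem and maximality, for $\theta$ in a ball $B_0$ around $\theta_0$ each small disc contains exactly one distinct zero. Each of the factors $\cP_0,\cQ_0,\sigma_j$ vanishes there to an order that does not depend on $\theta$. By the residue formula the zero is a real analytic function of $\theta$, a priori complex valued.

Because of the sign change, $(\cP_0/\cQ_0)(\theta+z\omega)$ has an order $\nu\neq0$ at one of these zeros, say $\gamma(\theta)$. Note that $\gamma(\theta+s\omega)=\gamma(\theta)-s$ for small real $s$. If $\gamma$ were real and affine, the points $\theta+\gamma(\theta)\omega$ would fill an open part of a hyperplane. Then $\cP_0\cQ_0$ would vanish on that hyperplane, which is excluded. The zeros of $\sigma_j(\theta+z\omega)$ are real and affine in $\theta$, so $\gamma$ is not one of them. It follows that $G_\theta$ has order $\nu$ at $\gamma(\theta)$. Hence $\gamma$ is real, and it is not affine.

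So $B_0$ contains a segment $\theta(t)=\theta_1+tv$, $0\leq t\leq1$, on which $\gamma_1(t)=\gamma(\theta(t))$ satisfies $|\gamma_1''(t)|\geq\delta>0$. Evaluate the logarithmic derivative of (\ref{Gtheta}) at $\theta=\theta(t)$ and $z=\gamma_1(t)+i\eta$. As $\eta\downarrow0$ we get, uniformly in $t$,
\begin{equation}\label{pole}
\frac{\nu}{i\eta}+O(1)=-2\pi\sum_\lambda\lambda c_\lambda e^{-\lambda\eta}\exp\Big(2\pi im_\lambda\cdot\theta(t)+i\lambda\gamma_1(t)\Big).
\end{equation}
Van der Corput's lemma states that $|\int_0^1e^{ig(t)}dt|\leq8\mu^{-1/2}$ for a smooth real function $g$ with $|g''|\geq\mu$, see Stein (1993), Chapter VIII. It applies to the phases in (\ref{pole}) with $\mu=\delta\lambda$. Integrating over $t$, and using the Cauchy--Schwarz inequality and (\ref{energy}), we find for small $\eta$
$$
\frac1\eta\leq K\sum_\lambda\lambda^{1/2}|c_\lambda|e^{-\lambda\eta}\leq\frac{K}{\sqrt\eta}\Big(\sum_{\lambda\in\Lambda}\frac{e^{-\lambda\eta}}{\lambda}\Big)^{1/2}.
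$$
However, $N$ vanishes near zero, and Condition $N_1$ gives
$$
\sum_{\lambda\in\Lambda}\frac{e^{-\lambda\eta}}{\lambda}=\int_0^\infty\frac{N(R)}{R^2}\,(1+\eta R)\,e^{-\eta R}\,dR=o\Big(\frac1\eta\Big).
$$
This is a contradiction.
\hfill$\Box$

\bigskip

\noindent{\em The arrangement of hyperplanes.}
Put $\nu_j=p_j-q_j$, and from now on keep only the indices with $\nu_j\neq0$. The hyperplanes $m_j\cdot\theta\in b_j+\Z$ form a locally finite periodic arrangement. By Lemma \ref{flat} the function $\cP/\cQ$ has a constant sign on the part in $\Omega$ of each cell. We call this the sign of the cell. The line $\R\omega$ leaves $\Omega$ only in a discrete set, so $A$ is the set of $x$ for which $x\omega$ lies in a negative cell.

Let $\theta$ be a generic point of a hyperplane of the $j$th family. Since $m_j\cdot\omega\neq0$, we have $G_\theta(z)\sim cz^{\nu_j}$ as $z\to0$, with $c$ real and nonzero. The inequality in (\ref{Gtheta}) forces $\nu_j=\pm1$ and $c\nu_j>0$. So $G_\theta(x)$ has the sign of $\nu_jx$ for small real $x$. We conclude that every hyperplane has a positive side and a negative side. All cells with a facet on its positive side are positive, and all cells with a facet on its negative side are negative.

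This has the following consequence.
\begin{equation}\label{notwo}
\mbox{No affine subspace of codimension two lies in exactly two hyperplanes.}
\end{equation}
Indeed, four cells would meet at a generic point of such a subspace. One of them lies on the positive side of the first hyperplane and on the negative side of the second, so it would have both signs.

Let $r$ be the dimension of the span of the $m_j$. If $r\leq1$ then $A$ is periodic.

Suppose that $r\geq3$. Three hyperplanes with independent normals meet in an affine subspace of codimension three. The normals of all hyperplanes that contain this subspace form a finite, noncollinear set in the real projective plane. By the Sylvester--Gallai theorem such a set has a line through exactly two of its points, see Aigner and Ziegler (2018). The intersection of the two corresponding hyperplanes lies in no third one, which contradicts (\ref{notwo}).

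There remains the case $r=2$. Let $\mu_1,\mu_2$ be a basis of the lattice generated by the $m_j$. Our arrangement is the inverse image under $\theta\mapsto(\mu_1\cdot\theta,\mu_2\cdot\theta)$ of a $\Z^2$-periodic arrangement of lines in the plane, whose cells are bounded convex polygons. We count as in the proof of the Sylvester--Gallai theorem by Euler's formula, but on the torus. Let $n_0,n_1,n_2$ be the numbers of vertices, edges and cells modulo $\Z^2$. By (\ref{notwo}) every vertex has degree at least six, so $2n_1\geq6n_0$. Also $2n_1\geq3n_2$. Hence
$$
0=n_0-n_1+n_2\leq\tfrac13n_1-n_1+\tfrac23n_1=0 .
$$
So every vertex lies on exactly three lines and every cell is a triangle.

Give each cell the metric of a unit equilateral triangle. The plane becomes a complete, simply connected flat surface, so the triangulation is combinatorially the regular triangular tiling. At every vertex each line uses two opposite edges. We can therefore label the vertices by $(i,j)\in\Z^2$ in such a way that the lines are those on which $i$, $j$ or $i+j$ is constant. Lines of the same type do not meet, so they are parallel. In suitable affine coordinates $(s,t)$ the vertex $(i,j)$ is then $(s_i,t_j)$. The edges from $(s_{i+1},t_j)$ to $(s_i,t_{j+1})$ are all parallel, so $(t_{j+1}-t_j)/(s_{i+1}-s_i)$ does not depend on $i$ and $j$. Both sequences are thus equally spaced, and we may take $s_i=i$ and $t_j=j$.

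The lines are now $s\in\Z$, $t\in\Z$ and $s+t\in\Z$. Adjacent cells have opposite signs. After replacing $(s,t)$ by $(-s,-t)$ if necessary, the negative cells make up the set $\fr s+\fr t>1$. Along $\R\omega$ both $s$ and $t$ are affine functions of $x$. So $A$ is a carry if their slopes are rationally independent, and it is periodic otherwise. This proves the theorem for events.

\bigskip

\noindent{\em From events to statistics.}
Let $T$ be a regular ancillary statistic with constant $D$. The events $A_t=\{T>t\}$ are nested, and each nontrivial one is periodic or a carry.

A carry $C$ cannot contain a periodic set of positive measure. To see this, let $L$ be the period and average (\ref{saw}) over the points $x+jL$, $j=1,2,\ldots$. At most one of $\alpha L$, $\beta L$ and $(\alpha+\beta)L$ is rational. A term with an irrational step has average $1/2$, and a term with a rational step has an average in $(0,1)$ for almost all $x$. So the average of $I_C(x+jL)$ is less than one for almost all $x$, which proves the claim.

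Now suppose that some $A_t$ is a carry $C$. Applying the claim to $C$ and to its complement, we see that no nontrivial level set is periodic. Two nested ancillary carries coincide, because both have probability $1/2$. So $C$ is the only nontrivial level set, and $T=c_1+c_2I_C$.

Finally suppose that all level sets are periodic. We have to find a common period. Let $A_t\subset A_s$ be nontrivial, with periods $L$ and $L'$. The set $A_t$ contains an interval $I$, so $A_s$ contains $I+L\Z+L'\Z$. Since $A_s\neq\R$, the ratio $L/L'$ is rational. Consider the frequencies $\lambda\in(0,2\pi D]$ at which the indicator of some level set has a nonzero Fourier coefficient. They are commensurable, and by (\ref{periodic}) they lie in $\Lambda$, so there are finitely many. Choose $\ell>0$ with $e^{i\lambda\ell}=1$ for all of them.

Let $u$ be the indicator of a level set with period $L$. It has at most $DL/2$ jumps per period. The derivative of $u(\cdot+\ell)-u$ is therefore an $L$-periodic measure that consists of at most $DL$ point masses per period. By the choice of $\ell$ its Fourier coefficients with index $0,1,\ldots,\lfloor DL\rfloor$ vanish. Since Vandermonde matrices are invertible, the measure is zero. So $u(\cdot+\ell)-u$ is a constant, and this constant is zero because its mean is zero. All level sets thus have period $\ell$, and so has $T$.
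\hfill$\Box$

\subsection{Proof of Theorem \ref{exist}}

If $Z$ is uniform modulo $a$ then $\{\fr{x/a}<p\}$ is ancillary for every $p$, and for rational $p$ it is a digit event. Digit events are regular. So it suffices to prove the following. If a regular ancillary event $A$ has probability $p$, then either $Z$ is uniform modulo some number, or there is an ancillary digit event of probability $p$.

If $A$ is a carry, the first alternative holds by Lemma \ref{carrylem}. Otherwise $A$ is periodic by Theorem \ref{main}, and after rescaling its period is one. Let $u=I_A$ have jumps $\epsilon_1,\ldots,\epsilon_l$ at the points $\xi_1,\ldots,\xi_l$ of $[0,1)$. Then $\hat u(0)=p$ and
$$
2\pi im\,\hat u(m)=d_m=\sum_{\nu=1}^l\epsilon_\nu e^{-2\pi im\xi_\nu}.
$$
Let $q$ be a common denominator of those differences $\xi_\nu-\xi_{\nu'}$ that are rational. For each residue $r$ modulo $q$ the sequence $j\mapsto d_{r+qj}$ has the form $\sum_\nu a_\nu\zeta_\nu^j$, where no quotient of two different $\zeta_\nu$ is a root of unity. By the Skolem--Mahler--Lech theorem such a sequence either vanishes identically or has finitely many integer zeros, see Lech (1953). Let $\cal R$ be the set of residues of the second kind. By (\ref{periodic}) there is an integer $m_0\geq1$ such that
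\begin{equation}\label{residues}
\phi(2\pi m)=0\quad\mbox{for }m\in{\cal R}+q\Z,\ |m|\geq m_0 .
\end{equation}
If $0\in\cal R$ then $Z$ is uniform modulo $1/(qm_0)$.

Suppose that $0\notin\cal R$. The function $q^{-1}\sum_{j=0}^{q-1}e^{-2\pi ijr/q}u(x+j/q)$ has the Fourier series $\sum_{m\equiv r}\hat u(m)e^{2\pi imx}$. For almost all $x$ it therefore equals $p$ if $r=0$, and it vanishes for all other $r\notin\cal R$. Fix such an $x$ and put $J=\{0\leq j<q:\ x+j/q\in A\}$. Then $\#J=pq$, and $\sum_{j\in J}e^{-2\pi ijm/q}=0$ unless the residue of $m$ lies in ${\cal R}\cup\{0\}$.

Take $L=1+qm_0$ and $a=1/(qL)$. If the residue of $m$ lies in $\cal R$, then $Lm$ has the same residue and $|Lm|\geq m_0$. So $\phi(2\pi m/(qa))=\phi(2\pi Lm)=0$ by (\ref{residues}), and (\ref{digitcond}) holds.

The last statement of the theorem follows because a continuously distributed statistic has a level set of irrational probability.
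\hfill$\Box$

\subsection{Proof of Theorem \ref{normal}}

Let $S=\{m+n\sqrt2:\ m,n=0,1,2,\ldots\}\setminus\{0\}$ and $T_0(z)=\tan(z/2)+\tan(\sqrt2z/2)$. We first show that $T_0$ is ancillary whenever $\phi$ vanishes on $S$. The argument is related to the preservation of Cauchy laws in Pitman and Williams (1967), and to the use of functions on the polydisc in Kurasov and Sarnak (2020).

With $\zeta_1=e^{iz}$ and $\zeta_2=e^{i\sqrt2z}$ we have
$$
T_0=i\,\frac{1-\zeta_1}{1+\zeta_1}+i\,\frac{1-\zeta_2}{1+\zeta_2}.
$$
So $B=(T_0-2i)/(T_0+2i)$ is an analytic function of $(\zeta_1,\zeta_2)$ on the unit bidisc. It is bounded by one and vanishes at the origin. For $j\geq1$ and $\eta>0$ the power $B(x+i\eta)^j$ is therefore an absolutely convergent series with frequencies in $S$. Hence $\ex B(y+Z+i\eta)^j=0$, and letting $\eta\downarrow0$ gives $\ex B(y+Z)^j=0$. Since $|B|=1$ on the real line, $B(y+Z)$ is uniform on the unit circle. So $T_0(y+Z)$ is Cauchy with scale 2.

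\bigskip

We now correct a normal characteristic function by interpolation on $\pm S$. Put
$$
\Pi(t)=\prod_{\lambda\in S}\Big(1-\frac{t^4}{\lambda^4}\Big).
$$
We have $\min S=1$, and $S$ has at most $4R^2$ points in $[0,R]$. So $|\Pi(t)|\leq e^{K_0|t|^2}$ for all complex $t$ and some $K_0$. We also need the lower bound
\begin{equation}\label{derivative}
|\Pi'(\lambda)|=\frac4\lambda\prod_{\mu\in S,\ \mu\neq\lambda}\Big|1-\frac{\lambda^4}{\mu^4}\Big|\geq e^{-K\lambda^2},\qquad\lambda\in S .
\end{equation}
The factors with $\mu>2\lambda$ have a product of at least $\exp(-2\sum_{\mu>2\lambda}\lambda^4/\mu^4)\geq e^{-K\lambda^2}$. A factor with $\mu\leq2\lambda$ is at least $|\mu-\lambda|/(2\lambda)$. Writing $\mu-\lambda=m'+n'\sqrt2$ and using $|m'^2-2n'^2|\geq1$, we see that $|\mu-\lambda|\geq1/(4\lambda)$. These $\mu$ lie in at most $3\lambda$ progressions of step one, one for each value of $n$. In one progression, and on one side of $\lambda$, the successive distances to $\lambda$ are at least $1/(4\lambda),1,2,\ldots$. Since $j!/(2\lambda)^j\geq e^{-2\lambda}$, the product of the corresponding factors is at least $e^{-2\lambda}/(8\lambda^2)$. There are at most $6\lambda$ such products, and (\ref{derivative}) follows.

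Let $b=2K_0+1$, and for $\lambda\in\pm S$ define the entire function
$$
\psi_\lambda(t)=e^{-b(t^2-\lambda^2)}\,\frac{\Pi(t)}{\Pi'(\lambda)(t-\lambda)}.
$$
It equals one at $\lambda$ and zero at the other points of $\pm S$. By the maximum principle $|\Pi(t)/(t-\lambda)|\leq e^{K_0(|t|+2)^2}$. So by (\ref{derivative})
$$
|\psi_\lambda(t)|\leq\exp\big(K\lambda^2-(\re t)^2+2b(\im t)^2\big).
$$
Put $g_\lambda(x)=(2\pi)^{-1}\int e^{-itx}\psi_\lambda(t)\,dt$. Moving the line of integration to $\im t=-x/(4b)$ gives $|g_\lambda(x)|\leq e^{K\lambda^2}e^{-x^2/(8b)}$. Also $g_{-\lambda}=\bar g_\lambda$. For large $s$ the function
$$
r_s(x)=\sum_{\lambda\in\pm S}e^{-s^2\lambda^2/2}g_\lambda(x)
$$
is therefore real and satisfies $|r_s(x)|\leq Ke^{-s^2/4}e^{-x^2/(8b)}$.

Let $\varphi_s$ be the centered normal density with variance $s^2$. The Fourier transform of $\varphi_s-r_s$ vanishes on $\pm S$. For large $s$ we have $\sup_x|r_s(x)|/\varphi_s(x)\leq Kse^{-s^2/4}$, which tends to zero. So $\varphi_s-r_s$, divided by its integral, is a probability density whose ratio to $\varphi_s$ tends to one uniformly. Dividing the corresponding error by $s$ proves the theorem, with $\omega=s/2$.
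\hfill$\Box$

\subsection{Proof of Theorem \ref{wild}}

We use the recursion by which Nazarov and Olevskii (2018) construct an indicator function with a small spectrum, here with random phases. Let $\Theta_0,\Theta_1,\ldots$ be independent and uniform on $[0,2\pi)$. Put $u_0=p$ and
$$
u_{j+1}(x)=u_j(x)+u_j(x)(1-u_j(x))\cos(\nu_jx+\Theta_j).
$$
Then $0<u_j<1$, and $u_j$ is an exponential polynomial with frequencies in a finite set $S_j$. Here $S_0=\{0\}$ and $S_{j+1}=S_j\cup(\pm\nu_j+S_j+S_j)$. Choose $\nu_j$ so large that all points of $\nu_j+S_j+S_j$ exceed $1+\max S_j$, and that their reciprocals add up to at most $2^{-j}$. We also take $\nu_1/\nu_0$ irrational. The constant term of each $u_j$ is then $p$.

Let $Z=\sum_\lambda2\pi U_\lambda/\lambda$, where $\lambda$ runs through the positive points of $\bigcup_jS_j$ and the $U_\lambda$ are independent and uniform on $[0,1)$. This error is bounded, has a density, and does not depend on $p$. Its characteristic function vanishes at all nonzero points of $\bigcup_jS_j$. So, for all values of the phases,
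\begin{equation}\label{stage}
\int u_j(y+z)k(z)\,dz=p\quad\mbox{for all }y\mbox{ and }j .
\end{equation}

For fixed $x$ the sequence $u_j(x)$ is a bounded martingale, whose increments have conditional variance $\frac12u_j(x)^2(1-u_j(x))^2$. It therefore converges almost surely, and the limit is 0 or 1. By Fubini's theorem we can fix the phases in such a way that $u_j$ converges almost everywhere to the indicator of a set $A$. By (\ref{stage}) and dominated convergence $A$ is ancillary with probability $p$.

Finally, let $\chi$ be a Schwartz function whose Fourier transform equals one on $S_2$ and vanishes for $|t|\geq1+\max S_2$. Then $I_A*\chi=\lim_ju_j*\chi=u_2$. The function $u_2$ has nonzero coefficients at the incommensurable frequencies $\nu_0$ and $\nu_1$. So it is not periodic, and neither is $A$.
\hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}

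\item Aigner, M. and Ziegler, G.M. (2018). {\em Proofs from THE BOOK}, 6th ed. Springer, Berlin.

\item Basu, D. (1959). The family of ancillary statistics. {\em Sankhy\=a} {\bf 21}, 247--256.

\item Basu, D. (1964). Recovery of ancillary information. {\em Sankhy\=a Ser. A} {\bf 26}, 3--16.

\item Bober, J.W. (2009). Factorial ratios, hypergeometric series, and a family of step functions. {\em J. London Math. Soc.} {\bf 79}, 422--444.

\item Ghosh, J.K. and Singh, R. (1966). Unbiased estimation of location and scale parameters. {\em Ann. Math. Statist.} {\bf 37}, 1671--1675.

\item Gon\c{c}alves, F. (2023). A classification of Fourier summation formulas and crystalline measures. arXiv:2312.11185.

\item Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

\item Kolountzakis, M.N. and Lagarias, J.C. (1996). Structure of tilings of the line by a function. {\em Duke Math. J.} {\bf 82}, 653--678.

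\item Kurasov, P. and Sarnak, P. (2020). Stable polynomials and crystalline measures. {\em J. Math. Phys.} {\bf 61}, 083501.

\item Lech, C. (1953). A note on recurring series. {\em Ark. Mat.} {\bf 2}, 417--421.

\item Lehmann, E.L. and Scholz, F.W. (1992). Ancillarity. In {\em Current Issues in Statistical Inference: Essays in Honor of D. Basu}, IMS Lecture Notes {\bf 17}, 32--51.

\item Leptin, H. and M\"uller, D. (1991). Uniform partitions of unity on locally compact groups. {\em Adv. Math.} {\bf 90}, 1--14.

\item Nazarov, F. and Olevskii, A. (2018). A function with support of finite measure and ``small'' spectrum. In {\em 50 Years with Hardy Spaces}, Birkh\"auser, 389--393.

\item Olevskii, A. and Ulanovskii, A. (2020). Fourier quasicrystals with unit masses. {\em C. R. Math. Acad. Sci. Paris} {\bf 358}, 1207--1211.

\item Pitman, E.J.G. and Williams, E.J. (1967). Cauchy-distributed functions of Cauchy variates. {\em Ann. Math. Statist.} {\bf 38}, 916--918.

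\item Rudin, W. (1991). {\em Functional Analysis}, 2nd ed. McGraw-Hill, New York.

\item Schuchman, L. (1964). Dither signals and their effect on quantization noise. {\em IEEE Trans. Commun. Technol.} {\bf 12}, 162--165.

\item Stein, E.M. (1993). {\em Harmonic Analysis}. Princeton University Press, Princeton.

\item Van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. {\em Statist. Neerlandica} {\bf 65}, 275--296. arXiv:math/0211079.

\end{list}

\end{document}
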